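\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Convergence of the fractional order gradient method:\\ a short Lyapunov proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main theorem of Chen, Wei, and Wang on the fractional order gradient method (FOGM). For a scalar convex function with $\mu$-Lipschitz gradient, any order $1<\alpha<2$, and any step size $\rho$, the iterates approach the interval of radius $(\rho\mu)^{1/(\alpha-1)}$ about the extreme point. The proof uses one quantity, which bounds the error, never increases, and contracts at every overshoot. It replaces the original comparison of successive overshoots, whose key inequality is shown to fail. The same idea gives a smaller radius for the modified FOGM, and covers the switching FOGM and $p$-order Lipschitz continuous gradients.
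\end{abstract}

\section{Introduction}
Fractional order calculus allows the order of a derivative to be chosen freely. In optimization this order becomes a design parameter, which can change the stability of an algorithm as well as its speed.

The conventional gradient method (GM) diverges even on a quadratic function once its step size is too large. Several fractional alternatives have been studied. In \cite{study}, the lower terminal of the fractional derivative was made to follow the iterates, so that the true extreme point can be reached. Further designs were given in \cite{wei}, and the convergence proof there was criticized in \cite{wahab}. In \cite{aggarwal}, convergence rates were established for a different scheme, with order below one and restricted step size.

The closest work is that of Chen, Wei, and Wang \cite{cww}. Their main result \cite[Theorem 1]{cww} says that an FOGM of order $1<\alpha<2$ converges to a bounded region for \emph{every} step size. Their proof, the only one known to us, extracts the subsequence of steps that cross the extreme point, derives a recursion between their lengths, solves it by taking logarithms, and transfers the result to the iterates in between. The recursion is in fact false, as Example \ref{ex1} shows.

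In this study the theorem is proven, with the same hypotheses and the same radius, from a one-step estimate for the maximum of the error, the last two step lengths, and the radius. From \cite{cww} we keep the scaling, the attention to crossings, and the easy treatment of orbits that stop crossing. A maximum over recent iterates is a classical device, used for example in nonmonotone line search \cite{gll}. Sequences bounded by an average of their predecessors were studied in \cite{copson}, and a Lyapunov function containing the last step length appears in \cite{mm}. No result of these papers is used.

Section \ref{sec2} recalls the setting. The main theorem is proven in Section \ref{sec3}. Section \ref{sec4} treats the modified and switching methods, and Section \ref{sec5} treats $p$-order Lipschitz continuous gradients. Two exact examples follow in Section \ref{sec6}, and Section \ref{sec7} concludes.

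\section{Preliminaries and the FOGM}\label{sec2}
As in \cite{cww}, $f:\mathbb{R}\to\mathbb{R}$ is always a differentiable convex function with a unique extreme point $t^*$. Thus $f'$ is continuous and nondecreasing, and it vanishes only at $t^*$.

\begin{definition}
Let $p,\mu>0$. The function $f$ has $p$-order Lipschitz continuous gradient with constant $\mu$ if
\[
|f'(x)-f'(y)|\le\mu|x-y|^p\quad\text{for all }x,y.
\]
When $p=1$, the words ``$p$-order'' are dropped.
\end{definition}

\begin{definition}
The function $f$ is strongly convex with constant $\lambda>0$ if $|f'(x)-f'(y)|\ge\lambda|x-y|$ for all $x,y$.
\end{definition}

Given $\rho>0$ and arbitrary starting points $t_1\ne t_2$, the FOGM of \cite{cww} is
\begin{equation}\label{fogm}
t_{k+1}=t_k-\rho f'(t_k)\,|t_k-t_{k-1}|^{1-\alpha},\quad k\ge2.
\end{equation}
If $t_k=t^*$ for some $k\ge2$, the method stops and all later iterates are taken to be $t^*$. The proofs concern the steps before such a stop, all of which have positive length.

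Each step of the method points toward $t^*$. The step from $t_k$ to $t_{k+1}$, $k\ge2$, is called a \emph{crossing} if it overshoots, that is, if $|t_{k+1}-t_k|>|t_k-t^*|$.

\section{Properties analysis of FOGM}\label{sec3}
\subsection{Convergence capability analysis}
The following is \cite[Theorem 1]{cww}, including the radius asserted in its proof.

\begin{theorem}\label{main}
Let $f$ have Lipschitz continuous gradient with constant $\mu$, and let $1<\alpha<2$. For every $\rho>0$, FOGM \eqref{fogm} satisfies
\[
\limsup_{k\to\infty}|t_k-t^*|\le r:=(\rho\mu)^{\frac1{\alpha-1}}.
\]
\end{theorem}

\begin{proof}
Put $\beta=\alpha-1\in(0,1)$ and
\[
e_k=\frac{|t_k-t^*|}{r},\quad d_k=\frac{|t_k-t_{k-1}|}{r},\quad g_k=\frac{|f'(t_k)|}{\mu r}.
\]
Since $r^\beta=\rho\mu$, the iteration and the Lipschitz condition give
\begin{equation}\label{basic}
d_{k+1}d_k^\beta=g_k\le e_k,\qquad e_{k+1}=|e_k-d_{k+1}|.
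\end{equation}
For $k\ge3$, define
\[
V_k=\max\{1,\,e_k,\,d_k,\,d_{k-1}\}.
\]

If the step arriving at $t_k$ is a crossing, then $g_k\le e_k\le d_k$. If not, $t_k$ lies between $t_{k-1}$ and $t^*$, and convexity gives $g_k\le g_{k-1}=d_kd_{k-1}^\beta$. Either way $g_k\le d_kV_k^\beta$, that is,
\begin{equation}\label{key}
d_{k+1}\le d_k^{1-\beta}V_k^\beta .
\end{equation}
Thus $d_{k+1}\le V_k$, and $V_{k+1}\le V_k$ by \eqref{basic}. If the step leaving $t_k$ is a crossing, then $e_k<d_{k+1}$, so \eqref{basic} gives $d_k<1$ and $e_{k+1}\le d_{k+1}$, and \eqref{key} gives $V_{k+1}\le V_k^\beta$.

Hence $e_k\le V_k\to1$ if there are infinitely many crossings. Otherwise the bounded sequence $t_k$ is eventually monotone, so it converges. Then $g_k=d_{k+1}d_k^\beta\to0$, and the limit is $t^*$.
\end{proof}

\begin{remark}
The only danger in \eqref{fogm} is that a very short step makes the factor $d_k^{-\beta}$ very large. The bound $g_k\le d_kV_k^\beta$ says that a short step also ends at a proportionally small gradient. Since $\beta<1$, the small gradient prevails.
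\end{remark}

The companion result \cite[Theorem 2]{cww} explains why one obtains only a region. It also has a direct proof.

\begin{theorem}\label{nonconv}
If $f$ is strongly convex and $1<\alpha<2$, then FOGM \eqref{fogm} converges to $t^*$ only if it reaches $t^*$ in finitely many steps.
\end{theorem}

\begin{proof}
Suppose that $t_k\to t^*$ without stopping. For all large $k$ we have $\rho\lambda|t_k-t_{k-1}|^{1-\alpha}\ge2$, and so $|t_{k+1}-t_k|\ge2|t_k-t^*|$. Then $|t_{k+1}-t^*|\ge|t_k-t^*|>0$ for all large $k$, a contradiction.
\end{proof}

The exception is needed: $f(t)=t^2/2$, $\rho=1$, and $|t_2-t_1|=1$ give $t_3=t^*$.

\subsection{Convergence rate analysis}
The same quantity $V_k$ controls the whole transient.

\begin{corollary}\label{rate}
In the setting of Theorem \ref{main}, let $k\ge3$, and let $n$ of the steps leading from $t_3$ to $t_k$ be crossings. Then
\[
|t_k-t^*|\le r\,V_3^{(\alpha-1)^n}.
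\]
\end{corollary}

\begin{proof}
We have $e_k\le V_k$, $V_{j+1}\le V_j$ at every step, and $V_{j+1}\le V_j^{\alpha-1}$ at each of the $n$ crossings.
\end{proof}

\section{Modified FOGM}\label{sec4}
To improve the accuracy, a constant $\delta>0$ is inserted in \cite{cww}:
\begin{equation}\label{mod}
t_{k+1}=t_k-\rho f'(t_k)\bigl(|t_k-t_{k-1}|+\delta\bigr)^{1-\alpha}.
\end{equation}
Theorems 3 and 4 of \cite{cww} assert convergence to a bounded region for every $\delta$, and to $t^*$ for $\delta>r$. The next theorem contains both, and shows that the radius drops by $\delta$.

\begin{theorem}\label{modthm}
Under the hypotheses of Theorem \ref{main}, modified FOGM \eqref{mod} satisfies
\[
\limsup_{k\to\infty}|t_k-t^*|\le\max\{r-\delta,\,0\}.
\]
If $\delta\ge r$, then $t_2,t_3,\dots$ converges monotonically to $t^*$. This last assertion holds for every $\alpha>1$.
\end{theorem}

\begin{proof}
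Keep $\beta,e_k,d_k,g_k$ as before, and put $\varepsilon=\delta/r$ and $s_k=d_k+\varepsilon$. Now
\[
d_{k+1}s_k^\beta=g_k\le e_k,\qquad e_{k+1}=|e_k-d_{k+1}|.
\]
A crossing from $t_k$ therefore forces $s_k<1$, so there is none when $\delta\ge r$. With finitely many crossings, $t_k$ eventually moves monotonically toward $t^*$, so it converges. Then $g_k=d_{k+1}s_k^\beta\to0$, and the limit is $t^*$. So far only $\beta>0$ has been used.

Now let $\beta<1$, and put $W_k=\max\{1,e_k+\varepsilon,s_k,s_{k-1}\}$ for $k\ge3$. According as the step arriving at $t_k$ is a crossing or not, $g_k\le d_k$ or $g_k\le g_{k-1}=d_ks_{k-1}^\beta$. Thus $d_{k+1}\le d_k(W_k/s_k)^\beta$. Adding $\varepsilon\le\varepsilon(W_k/s_k)^\beta$ gives
\[
s_{k+1}\le s_k^{1-\beta}W_k^\beta .
\]
Since $e_{k+1}+\varepsilon\le\max\{e_k+\varepsilon,s_{k+1}\}$, we get $W_{k+1}\le W_k$. At a crossing, $s_k<1$ and $e_{k+1}+\varepsilon\le s_{k+1}$, so $W_{k+1}\le W_k^\beta$. Infinitely many crossings thus give $e_k+\varepsilon\le W_k\to1$.
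\end{proof}

The switching FOGM of \cite{cww} starts with an order below one and $\delta=0$. Once $|t_k-t_{k-1}|<1$ or $f'(t_2)f'(t_k)<0$, it changes permanently to \eqref{mod} with $\alpha>1$ and $\delta\ge(\rho\mu)^{1/(\alpha-1)}$. We recover \cite[Theorem 5]{cww} by the reduction used there.

\begin{theorem}
If $f$ has Lipschitz continuous gradient, the switching FOGM converges to $t^*$ for every $\rho>0$.
\end{theorem}

\begin{proof}
Without a switch, the iterates would move toward $t^*$ forever, by steps of length at least one, and never pass it. This is impossible. After the switch, Theorem \ref{modthm} applies.
\end{proof}

\section{Some further discussion}\label{sec5}
The extension \cite[Theorem 6]{cww} is stated there without a separate proof. It follows from the same $V_k$.

\begin{theorem}\label{holder}
Let $f$ have $p$-order Lipschitz continuous gradient with constant $\mu$, and let $p<\alpha<1+p$. For every $\rho>0$, FOGM \eqref{fogm} satisfies
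\[
\limsup_{k\to\infty}|t_k-t^*|\le(\rho\mu)^{\frac1{\alpha-p}}.
\]
\end{theorem}

\begin{proof}
We have $p\le1$, since otherwise $f'$ would be constant. Let $r=(\rho\mu)^{1/(\alpha-p)}$ and $g_k=|f'(t_k)|/(\mu r^p)$, and define $\beta,e_k,d_k,V_k$ as before with this $r$. Then $p-1<\beta<p$ and
\[
d_{k+1}d_k^\beta=g_k\le e_k^p,\qquad e_{k+1}=|e_k-d_{k+1}|.
\]
We first find $\theta\in(0,1)$ such that $d_{k+1}\le V_k^\theta$ for every crossing from $t_k$, $k\ge3$.

Case 1: $\beta\le0$. Here $d_{k+1}\le e_k^pd_k^{-\beta}\le V_k^{p-\beta}$, so take $\theta=p-\beta$.

Case 2: $\beta>0$. Take $\theta=\beta$. We may assume $d_{k+1}>1$. Then $d_{k+1}d_k^\beta\le e_k^p<d_{k+1}^p\le d_{k+1}$, so $d_k<1$. The step arriving at $t_k$ gives, as in Theorem \ref{main},
\[
g_k\le\max\{d_k^p,\;d_kd_{k-1}^\beta\}\le d_k^pV_k^\beta .
\]
Hence $d_{k+1}\le d_k^{p-\beta}V_k^\beta\le V_k^\beta$.

In both cases, $\max\{e_{k+1},d_{k+1}\}$ is at most $V_k^\theta$ at a crossing and at most $e_k$ at any other step. Thus $V_k$ never increases. After a crossing from $t_k$ we also have
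\[
\max\{e_{k+2},d_{k+2}\}\le\max\{V_{k+1}^\theta,e_{k+1}\}\le V_k^\theta ,
\]
so $V_{k+2}\le V_k^\theta$. Infinitely many crossings give $e_k\le V_k\to1$.

Otherwise $t_k$ converges and $d_k\to0$. Then $d_{k+1}\le d_k$ for infinitely many $k$, and along these indices $g_k\le d_k^\alpha\to0$. So the limit is $t^*$.
\end{proof}

\begin{remark}
Like the theorems of \cite{cww}, these results concern one variable. We make no claim about the auxiliary statements of \cite{cww} on $p$-order strong convexity, or on Lipschitz conditions imposed only away from $t^*$.
\end{remark}

\section{Illustrative examples}\label{sec6}
In both examples $1<\alpha<2$ and $\beta=\alpha-1$. Neither is needed for the proofs above.

\begin{example}\label{ex1}
Take $f(t)=t^2/2$ and $\rho=\mu=1$, so that $r=1$. For $D>1$, start from
\[
t_2=\tfrac12D^\beta-D<0,\qquad t_1=t_2-\bigl(|t_2|/D\bigr)^{1/\beta}.
\]
Then FOGM \eqref{fogm} gives
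\[
t_3=\tfrac12D^\beta,\quad t_4=\tfrac12(D^\beta-1),\quad t_5=(1-2^\beta)t_4 .
\]
The first two crossings have lengths $D$ and $D'=2^{\beta-1}(D^\beta-1)$. Two conclusions follow.
\begin{itemize}
\item[1)] Inequality (22) of \cite{cww} asserts that $D'<D^{2-\alpha}$. For $\alpha=5/3$ and $D=512$, however, $D'=63/2^{1/3}\approx50$ and $D^{2-\alpha}=8$. The derivation there inserts an upper bound for a step length into the negative power $1-\alpha$. In \eqref{key} both exponents are positive.
\item[2)] Here $V_4=D$ and $V_5\ge D'$. Letting $D\to\infty$ shows that the exponent in the crossing estimate $V_{k+1}\le V_k^\beta$ cannot be lowered.
\end{itemize}
\end{example}

\begin{example}
Take $f(t)=\mu t^2/2$, $r=(\rho\mu)^{1/\beta}$, $c=2^{-1/\beta}$, and $0\le\delta<cr$. With $a=(cr-\delta)/2$ we have $\rho\mu(2a+\delta)^{-\beta}=2$. Hence $t_k=(-1)^ka$ is an orbit of \eqref{mod}, or of \eqref{fogm} when $\delta=0$. The radius in Theorem \ref{main} and the threshold $\delta\ge r$ in Theorem \ref{modthm} are therefore optimal up to factors that depend only on $\alpha$.
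\end{example}

\section{Conclusion}\label{sec7}
In this paper, the convergence of the FOGM to a bounded region for every step size has been reduced to the one-step inequality \eqref{key}. The argument also bounds the transient, gives the radius $\max\{r-\delta,0\}$ for the modified method, and extends to $p$-order Lipschitz continuous gradients. Finding the best constant in the radius, and treating functions of several variables, are natural topics for future work.

\end{document}
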